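\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\sloppy

\title{On the Uncoordinated Capacity of a Vector Disjunctive Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study uncoordinated transmission over a noiseless vector disjunctive channel with $Q$ subchannels and a known number $S\ge2$ of users. All users have the same input distribution, with no weight constraint, and each receiver treats the other users as noise. For large $S$ the known systems of this type reach at most $\ln 2\approx0.69$ bits per subchannel. We prove that for large $Q$, uniformly in $S$, the uncoordinated sum capacity is $Q-\Theta(\min\{S,S_0\})$ bits, where $S_0=(Q^2\log_2Q)^{1/3}$. If $S\to\infty$ and $S\le0.43S_0$, the loss is asymptotically exactly one nat per user. If $S/S_0\to\infty$, it lies between $0.75S_0$ and $1.66S_0$ bits. The converse covers every input distribution. It rests on an Erd\H{o}s--Ko--Rado type theorem and a change of measure. We also give a system that approaches one bit per subchannel without feedback or block synchronization. For a fixed gap to this rate, its decoding time is linear in the message length and does not grow with $S$.
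\end{abstract}

\section{Introduction}
A vector disjunctive (OR) channel has $Q$ binary subchannels shared by $S\ge2$ users. We identify a binary vector with its support, a subset of $[Q]=\{1,\ldots,Q\}$. In one channel use, or tact, the users send $X_1,\ldots,X_S\subseteq[Q]$ and the output is
\[
Y=X_1\cup\cdots\cup X_S .
\]
This is an idealized model of on--off signalling with an energy detector in each subchannel.

Coordinated users can divide the channel among themselves and carry $Q$ bits per tact. We ask how much is lost when the users are statistically identical and each receiver knows only the codebook of its own user. With the definition used in \cite{FRZ}, the \emph{uncoordinated capacity} is
\[
C(Q,S)=\max_P R(P),\qquad R(P)=S\cdot I(X_1;Y),
\]
where $X_1,\ldots,X_S$ are independent with a common distribution $P$. This distribution may depend on $Q$ and $S$. The sum rate $R(P)$ is attained when every transmitter--receiver pair draws a private random codebook from $P$. The interference is then memoryless, so codewords need not be aligned.

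The constant $\ln2$ runs through the work on this problem. It is the limiting sum rate of single-user decoding in the scalar OR channel \cite{CHV,Hui}. It appears again, per subchannel, in the A~channel \cite{CW}, where the inputs have weight one \cite{VK,WZ,BP}. Osipov, Frolov and Zyablov \cite{OFZ} built a system for the A~channel from Kautz--Singleton codes \cite{KS} and private permutations. Frolov, Zyablov, Sidorenko and Fischer \cite{FZSF} dropped the weight constraint. This let them come close to $\ln2$ per subchannel with few users as well. Zhang and Huang \cite{ZH} reached $\ln2$ for every fixed $S$ with Bloom filters, and describe the remaining $31\%$ as the loss from giving up joint decoding. To our knowledge, $C(Q,S)$ has not been determined for the unconstrained channel of \cite{FZSF}, and no upper bound substantially below $Q$ was known.

We determine the order of the loss
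\[
\Delta(Q,S)=Q-C(Q,S)
\]
for large $Q$ and every $S$. Write $\log$ for $\log_2$ and put
\[
S_0=(Q^2\log Q)^{1/3}.
\]
We show that $\Delta=\Theta(\min\{S,S_0\})$, and that $\Delta\sim S\log e$ if $S\to\infty$ and $S\le0.43S_0$ (Theorem~\ref{th:main}). For larger $S$ our bounds differ by a constant factor, which we have not been able to remove. We also give a system with linear-time decoding whose rate per subchannel is arbitrarily close to one (Theorem~\ref{th:fast}).

The result can be read as follows. Every user who transmits in a tact costs one nat. The users can lower this cost by keeping silent at random, so that only $K$ of them transmit on average. But then the load fluctuates, and for $K\ll S$ a reserve of order $Q\sqrt{(\log Q)/K}$ is needed. The two costs balance when $K$ is of order $S_0$. Our main contribution is the converse, which shows that no input distribution avoids either cost.

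The direct part is built from known ideas. These are a codebook common to all users \cite{Pol}, random access that resolves collisions of bounded size \cite{OP}, and random group testing at one bit per test \cite{Fre,Mal,SC}. The last of these has to be sharpened to the second order. Identical codebooks with single-user decoding were studied for additive channels in \cite{Rus}. The converse uses Frankl's extension \cite{Fra} of the Erd\H{o}s--Ko--Rado theorem \cite{EKR}. The idea of bounding a mutual information by an extremal theorem was suggested by the entropy approach to Tur\'an problems \cite{CY}.

\section{Basic signal-code construction}

\subsection{Notation}
We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence, both in bits, and $v_+=\max\{v,0\}$. Asymptotic notation refers to $Q\to\infty$ unless stated otherwise. For $0<\kappa\le1$ let
\[
F_\kappa=\min_{0<K\le S}\Big[K\log e+\kappa Q\sqrt{\tfrac23\big(\tfrac1K-\tfrac1S\big)\ln Q}\,\Big].
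\]
For fixed $\kappa$ this function has three elementary properties:
\begin{align}
F_\kappa&=\Theta(\min\{S,S_0\}),\label{F1}\\
F_\kappa&=S\log e\quad\text{if } S\le(8\kappa^2/3)^{1/3}S_0\ln2,\label{F2}\\
F_\kappa&\sim(9\kappa^2/2)^{1/3}S_0\quad\text{if } S/S_0\to\infty.\label{F3}
\end{align}
For the upper bound in \eqref{F1} take $K=\min\{S,S_0\}$. For the lower bound note that any $K$ below half of this value has $1/K-1/S\ge1/S_0$. For \eqref{F2}, the choice $K=aS$ is no better than $K=S$ when $a(1-a)S^3\log^2e\le\frac23\kappa^2Q^2\ln Q$, and $a(1-a)\le\frac14$. In \eqref{F3} the minimizer is $O(S_0)=o(S)$, so we may drop $1/S$ and differentiate.

\subsection{Inner code}
Let $k$ be an integer with $2\le k\le Q^{3/4}$ and let $1/Q\le\theta\le1$. Put
\[
w=Q/k,\qquad M=\big\lfloor(\theta\,k!)^{1/k}\,2^{w}\big\rfloor .
\]
For large $Q$ we have $2^w/(2Q)\le M\le k2^w$. Choose words $c_1,\ldots,c_M\subseteq[Q]$ at random, putting each position in each word independently with probability $p=1-2^{-1/k}$. For $A\subseteq[M]$ let $c(A)=\bigcup_{m\in A}c_m$. A set $B\ne A$ is a \emph{rival} of $A$ if $|B|\le|A|$ and $c(B)=c(A)$.

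\begin{lemma}\label{lem:inner}
Fix $A\subseteq[M]$ with $1\le|A|\le k$. With probability $1-2^{-\Omega(w)}$, uniformly in $k$, $\theta$ and $A$, every rival of $A$ is a $k$-set disjoint from $A$. The expected number of rivals of this form is at most $\theta$.
\end{lemma}
\begin{IEEEproof}
If $B$ is a $k$-set disjoint from $A$, then $c(B)$ is a uniform subset of $[Q]$ independent of $c(A)$. There are at most $M^k/k!\le\theta2^Q$ such sets. This proves the second claim.

Let $\sigma=1-|A|/k$ and $n_0=Q-|c(A)|$. Consider three conditions:
\begin{itemize}
\item[(i)] $0.495Q\le n_0\le(0.505+\sigma/2)Q$;
\item[(ii)] every $c_m$, $m\in A$, has at most $0.7w$ positions;
\item[(iii)] every $c_m$, $m\in A$, has at least $0.34w$ positions outside $c(A\setminus\{m\})$.
\end{itemize}
All these counts are binomial. The first has mean $2^{\sigma-1}Q\in[Q/2,(1+\sigma)Q/2]$. The second has mean $pQ\le w\ln2$. The third has mean at least $p(1-p)^{k-1}Q\ge\frac12w\ln2$. Since $w\ge Q^{1/4}$, the Chernoff and union bounds give (i)--(iii) with probability $1-2^{-\Omega(w)}$. Fix words $c_m$, $m\in A$, that satisfy them.

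Let $B\ne A$ and $|B|\le|A|$. Put $\ell=|B\setminus A|$ and $r=|A\setminus B|\ge\ell$. By (iii), $B$ can be a rival only if $\ell\ge1$. Put $x=\ell/k$ and $n_1=|c(A)\setminus c(A\cap B)|$. The $\ell$ new words must avoid $n_0$ positions and cover $n_1$ others. So $B$ is a rival with probability $2^{-E}$, where
\[
E=xn_0+g(x)n_1,\qquad g(x)=-\log(1-2^{-x}).
\]

Suppose $x\le0.6$. Then $g(x)\ge1.55$ and $n_1\ge0.34rw$, so
\[
E\ge0.495\,\ell w+0.527\,rw\ge\ell w+0.02\,rw .
\]
At most $k^rM^\ell\le k^{2r}2^{\ell w}$ sets have given $r$ and $\ell$. The total probability for this case is at most $\sum_{r\ge1}r(k^22^{-0.02w})^r=2^{-\Omega(w)}$.

Suppose $0.6<x<1$. Put $y=1-x$ and $\xi=|A\cap B|/k$. From $|B|\le|A|$ we get $\xi+\sigma\le y$. The function $g$ is convex with $g(1)=1$ and $g'(1)=-1$, so $g(x)\ge1+y$. By (ii), $n_0+n_1\ge(1-0.7\xi)Q$. Hence
\begin{align*}
E&\ge(1+y)(n_0+n_1)-2yn_0\\
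&\ge Q\big[1-0.7(1+y)\xi-y\sigma-0.01y\big]\\
&\ge Q(1-0.99y).
\end{align*}
With $v=k-\ell\ge1$ this reads $E\ge Q-0.99vw$. Since $|A\cap B|\le v$, the number of sets with given $v$ is at most
\[
(k+1)^vM^\ell/\ell!\le2^Q\big(k(k+1)/M\big)^v .
\]
The total probability for this case is at most $\sum_{v\ge1}(2Qk(k+1)2^{-0.01w})^v=2^{-\Omega(w)}$.

In the remaining case $x=1$, the set $B$ is a $k$-set disjoint from $A$.
\end{IEEEproof}

\subsection{Transmission and reception}
Take $\theta=1/k$ and $0<K\le S$. All users share the inner code. User $j$ transmits with probability $a=K/S$. In that case it sends $c_{U_j}$, where $U_j$ is uniform on $[M]$. Otherwise it sends the empty set, and we put $U_j=0$. For each inner code this defines a distribution $P$, and
\[
I(X_1;Y)=I(U_1;Y)\ge a\,I(U_1;Y\,|\,U_1\ne0).
\]

The receiver forms the list $L(Y)$, the union of all sets $B$ of minimum size with $c(B)=Y$. Condition on $U_1\ne0$ and let $A$ be the set of transmitted indices. Let $\mathcal E$ be the event that $|A|\le k$ and all rivals of $A$ are $k$-sets disjoint from $A$. Its complement has probability
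\[
\pi\le\Prob\{\mathrm{Bin}(S-1,a)\ge k\}+2^{-\Omega(w)} .
\]
On $\mathcal E$ we have $U_1\in L(Y)$ and $|L(Y)|\le k(1+\nu)$, where $\nu$ is the number of rivals. By Lemma~\ref{lem:inner} and $\log(1+\nu)\le\nu\log e$, the entropy of $U_1$ given $Y$ and the code is at most
\[
h(\pi)+\pi\log M+\log k+(\log e)/k .
\]
We subtract this from $\log M=w+\frac1k\log(k!/k)-O(Q2^{-w})$ and choose a code that is at least as good as the average. This gives
\begin{multline}\label{direct}
C(Q,S)\ge\frac Kk\Big[Q-\log\frac{k^k}{k!}-\log(ek)\Big]\\
-K\big[h(\pi)+\pi\log M\big]-o(1).
\end{multline}

\subsection{Sum rate}
\begin{theorem}\label{th:direct}
Let $Q\to\infty$. If $2\le S\le Q^{3/4}$, then
\[
\Delta\le\log\frac{S^S}{S!}+\log(eS)+o(1).
\]
If $S\to\infty$ at any rate, then $\Delta\le(1+o(1))F_1$.
\end{theorem}
\begin{IEEEproof}
For the first claim take $K=k=S$ in \eqref{direct}, so that $\pi=2^{-\Omega(w)}$. Since $S^S/S!\le e^S$, this and \eqref{F2} also give the second claim for $S\le0.9S_0$.

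Let $S>0.9S_0$ and let $K$ attain the minimum in $F_1$. Both terms of $F_1$ are $O(S_0)$, so $K=\Theta(S_0)$. Take
\[
k=\Big\lceil K+\sqrt{\tfrac23K(1-a)\ln Q}+\ln Q\Big\rceil .
\]
Bernstein's inequality gives $\Prob\{\mathrm{Bin}(S,a)\ge k\}\le Q^{-1/3}$. Also $\log M=O(Q/S_0)=o(Q^{1/3})$. Thus $h(\pi)+\pi\log M=o(1)$, and \eqref{direct} yields
\[
\Delta\le Q\,\frac{k-K}{K}+K(\log e+o(1))=F_1+o(S_0).
\]
The claim follows from \eqref{F1}.
\end{IEEEproof}

\section{Upper bound on the sum rate}

\subsection{Two sources of loss}
In this section $Q\to\infty$, the number $S=S(Q)\ge2$ is arbitrary, and $P$ attains $C(Q,S)$. By Theorem~\ref{th:direct} and \eqref{F1}, $\Delta=O(S_0)$.

The inputs are independent and determine $Y$. The chain rule and symmetry give
\begin{align*}
H(Y)&=\sum_{m=1}^SI(X_m;Y,X_{m+1},\ldots,X_S)\\
&=R(P)+\sum_{m=1}^{S-1}I_m,
\end{align*}
where $I_m=I(X_1;X_{m+1},\ldots,X_S\,|\,Y)$. Therefore
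\[
\Delta=D+T,\qquad D=Q-H(Y),\qquad T=\sum_{m=1}^{S-1}I_m,
\]
and both terms are nonnegative. We will show that transmitting users force $T$ to be large, and that random silence forces $D$ to be large.

For an arbitrary $P$ we must first say what it means to transmit. Let $\eta=1/\log Q$, $p_i=\Prob(i\in X_1)$ and $z_i=\Prob(i\notin Y)=(1-p_i)^S$. Define
\[
G=\{i:\ |z_i-\tfrac12|\le\eta\}.
\]
We have $D\ge\sum_i(1-h(z_i))\ge\sum_i(z_i-\frac12)^2$ and $Sp_i\le-\ln z_i$. So, for large $Q$,
\begin{equation}\label{good}
Q-|G|\le D/\eta^2,\qquad Sp_i\le1\ \text{ for } i\in G .
\end{equation}
Call $x\subseteq[Q]$ \emph{heavy} if $|x\cap G|\ge\log Q$, and \emph{light} otherwise. From now on
\[
a=\Prob(X_1\text{ is heavy}),\qquad K=aS,
\]
and $K_1=S\,\Prob(X_1\cap G\ne\emptyset)\ge K$.

\subsection{Cost of a transmitting user}
Let $\tilde X$ be drawn from the conditional distribution of $X_1$ given $Y$, independently of $X_1,\ldots,X_S$ given $Y$. Then $\tilde X$ has distribution $P$, and $\tilde X\subseteq Y$. For $\Gamma\subseteq[S]$ put $V_\Gamma=\bigcup_{j\notin\Gamma}X_j$.

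The number $I_m$ is the divergence between the laws of $(X_1,X_{m+1},\ldots,X_S,Y)$ and $(\tilde X,X_{m+1},\ldots,X_S,Y)$. Take a class $\mathcal X$ of inputs with $P(\mathcal X)>0$ and a test $\psi(x,v)\in[0,1]$. Put
\begin{align*}
\alpha&=\E[\psi(X_1,V_{[m]})\,|\,X_1\in\mathcal X],\\
\beta&=\E[\psi(\tilde X,V_{[m]})\,|\,\tilde X\in\mathcal X].
\end{align*}
Data processing, with the three outcomes ``outside $\mathcal X$'', ``pass'' and ``fail'', gives
\begin{equation}\label{test}
I_m\ge P(\mathcal X)\,d(\alpha\|\beta).
\end{equation}
Given $(\tilde X,Y)$, the inputs are exchangeable. So in the definition of $\beta$ we may replace $[m]$ by an independent uniformly random $m$-set $\Gamma$.

Our tests use the fraction of $x\cap G$ that $v$ leaves uncovered,
\[
\varphi(x,v)=|(x\cap G)\setminus v|\,/\,|x\cap G| .
\]

\begin{lemma}\label{lem:crude}
For large $Q$ we have $K_1\le30T$.
\end{lemma}
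\begin{IEEEproof}
We may assume $K_1>0$. Take $\mathcal X=\{x:x\cap G\ne\emptyset\}$, $\psi=\varphi$ and $s=m/S\le\frac12$. The set $V_{[m]}$ is independent of $X_1$ and misses position $i$ with probability $z_i^{1-s}$. Hence $\alpha\ge2^{s-1}-2\eta$.

Every $i\in\tilde X$ lies in some $X_j$, and $i\notin V_\Gamma$ requires $j\in\Gamma$. Hence $\beta\le s$. So $\alpha-\beta\ge0.2$, and Pinsker's inequality gives $d(\alpha\|\beta)\ge0.1$. Now sum \eqref{test} over the $\lfloor S/2\rfloor\ge S/3$ values of $m$.
\end{IEEEproof}

For heavy inputs we can get the sharp constant. We use the following theorem of Frankl \cite{Fra}, whose case $r=2$ is the Erd\H{o}s--Ko--Rado theorem.

\emph{Let $r\ge2$ and $1\le m\le(1-1/r)S$. Suppose that any $r$ members, not necessarily distinct, of a family of $m$-subsets of $[S]$ have a common element. Then the family has at most $\binom{S-1}{m-1}$ members.}

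\begin{lemma}\label{lem:T}
$T\ge a\log(S^S/S!)-o(\Delta)$.
\end{lemma}
\begin{IEEEproof}
Since $a\log(S^S/S!)\le K\log e$, we may assume $K>\Delta/\sqrt{\log Q}$. Fix $0<\varepsilon<\frac12$ and consider $m$ with $u=1-m/S\in[\varepsilon,1-\varepsilon]$. Let $\mathcal X$ be the class of heavy inputs. Let $\psi$ be the indicator of
\[
\varphi(x,v)>1/(1+u).
\]

\emph{The true input passes.} Condition on $X_1$ being heavy, and pick a uniformly random pair $\{i,i'\}$ of distinct positions in $X_1\cap G$. By \eqref{good}, a given position belongs to the pair with probability at most $2/(K\log Q)$.

Let $Y(i)$ be the $i$th bit of $Y$, and put $D_i=1-H(Y(i)\,|\,Y(1),\ldots,Y(i-1))$. These entropies, and the numbers $z_{ii'}=\Prob(i,i'\notin Y)$, refer to the unconditional law of $Y$. The $D_i$ are nonnegative with sum $D$, and $2-H(Y(i),Y(i'))\le D_i+D_{i'}$. Averaging over the pair,
\[
\E\big[2-H(Y(i),Y(i'))\big]\le\frac{2D}{K\log Q}=o(1).
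\]
By Pinsker's inequality, $\E|z_{ii'}-\frac14|=o(1)$.

The set $V_{[m]}$ is independent of $X_1$. It misses $i$ with probability $z_i^u$, and misses both $i$ and $i'$ with probability $z_{ii'}^u\le4^{-u}+4|z_{ii'}-\frac14|$. So $\varphi=\varphi(X_1,V_{[m]})$ satisfies
\[
\E\varphi=2^{-u}+o(1),\qquad\E\varphi^2\le\eta+4^{-u}+o(1).
\]
Thus $\varphi-2^{-u}\to0$ in probability. We have $2^{-u}>1/(1+u)$ for $0<u<1$. Hence $\alpha=1-o(1)$, uniformly in $m$.

\emph{The resampled input rarely passes.} Fix $X_1,\ldots,X_S$ and a heavy $\tilde X\subseteq Y$. Put $r=\lceil1/u\rceil$. Then $r\ge2$, $r<(1+u)/u$ and $m\le(1-1/r)S$.

Suppose that $\psi(\tilde X,V_\Gamma)=1$ for $\Gamma=\Gamma_1,\ldots,\Gamma_r$. Each of these $r$ sets $V_\Gamma$ covers less than a fraction $u/(1+u)$ of $\tilde X\cap G$. So some $i\in\tilde X$ lies in none of them. But $i\in X_j$ for some $j$, and this $j$ must belong to all of $\Gamma_1,\ldots,\Gamma_r$. By Frankl's theorem, at most a fraction $m/S$ of all $m$-sets pass. Hence $\beta\le m/S$.

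Now \eqref{test} and $d(\alpha\|\beta)\ge\alpha\log(1/\beta)-h(\alpha)$ give
\[
I_m\ge a\big(\log(S/m)-o(1)\big).
\]
We have $\sum_{m=1}^{S-1}\log(S/m)=\log(S^S/S!)$, and the omitted values of $m$ contribute $O(S\varepsilon\log\frac1\varepsilon)$ to this sum. Therefore
\[
T\ge a\log(S^S/S!)-K\big(o(1)+O(\varepsilon\log\tfrac1\varepsilon)\big).
\]
Finally, $K\le30\Delta$ by Lemma~\ref{lem:crude}, and $\varepsilon$ is arbitrary.
\end{IEEEproof}

\subsection{Cost of random silence}
In this subsection we fix $0<\varepsilon<1$ and assume $a\le1-\varepsilon$. Implied constants may depend on $\varepsilon$. We make heavy inputs slightly more likely and show that $H(Y)$ grows quickly. Since $H(Y)$ cannot exceed $Q$, it must have started well below $Q$.

For $1\le t\le1+\eta$ define
\[
P_t(x)=\begin{cases}tP(x),&x\text{ heavy},\\[2pt]\dfrac{1-ta}{1-a}\,P(x),&x\text{ light}.\end{cases}
\]
For large $Q$ we have $1-ta\ge\varepsilon/2$, so $P_t$ is a distribution with the same support as $P=P_1$. A subscript $t$ means that all users use $P_t$. Let $J_t(x)$ be the divergence of the law of $Y$ given $X_1=x$ from the law of $Y$, both under $P_t$. Then $R(P_t)=S\,\E_tJ_t(X_1)$. Let $N$ be the number of heavy inputs. All estimates below are uniform in $t$.

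\begin{lemma}\label{lem:light}
$S\,\E_t[J_t(X_1);X_1\text{ light}]\le Q^{2/3+o(1)}$.
\end{lemma}
\begin{IEEEproof}
Let $X_j^\circ=X_j$ if $X_j$ is light, and $X_j^\circ=*$ otherwise. The left side is at most $S\,I_t(X_1^\circ;Y)$. By independence, this is at most $I_t(X_1^\circ,\ldots,X_S^\circ;Y)$.

Given all the $X_j^\circ$, the law of $Y$ depends only on $N$ and on the union $Y^\circ$ of the light inputs. So the left side is at most $H_t(N)+H_t(Y^\circ)$. Since $\E_tN\le2K$, we have $H_t(N)\le\log(e(1+2K))$. Light inputs are no more likely under $P_t$ than under $P$, so $\E_t|Y^\circ\cap G|\le K_1\log Q$. Hence
\[
H_t(Y^\circ)\le Q-|G|+Q\,h\big(K_1\log Q/Q\big).
\]
It remains to apply \eqref{good}, Lemma~\ref{lem:crude} and $\Delta=O(S_0)$.
\end{IEEEproof}

Since $R(P)\sim Q$, the lemma shows that $K>0$. Put
\[
\delta=\min\Big\{\eta,\ \sqrt{\tfrac23(1-\varepsilon)\big(\tfrac1K-\tfrac1S\big)\ln Q}\Big\}.
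\]
The next lemma says that an optimal system survives an overload by the factor $1+\delta$. The reason is that such an overload occurs by chance too often to be ignored.

\begin{lemma}\label{lem:stable}
$R(P_t)\ge(1-o(1))Q$ for $1\le t\le1+\delta$.
\end{lemma}
\begin{IEEEproof}
Let $X_j^\bullet=X_j$ if $X_j$ is heavy, and $X_j^\bullet=*$ otherwise. With probabilities computed under $P$, define
\[
\imath(x,y)=\log\frac{\Prob(X_1^\bullet=x\,|\,Y=y)}{\Prob(X_1^\bullet=x)},\quad Z=\sum_{j=1}^S\imath(X_j^\bullet,Y),
\]
and $a(y)=\Prob(X_1\text{ is heavy}\,|\,Y=y)$.

\emph{A rare event under $P$.} By Lemma~\ref{lem:light},
\[
\E Z\ge S\,\E[J_1(X_1);X_1\text{ heavy}]\ge Q-Q^{2/3+o(1)} .
\]
On the other hand, bound the conditional probability of $y$ given $X_1^\bullet,\ldots,X_S^\bullet$ by one. This gives
\[
\E2^Z\le\sum_y\sum_{x_1,\ldots,x_S}\prod_{j=1}^S\Prob(X_1^\bullet=x_j\,|\,Y=y)\le2^Q .
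\]
So $\E(Z-Q)_+\le\E2^{Z-Q}\le1$, and therefore $\E(Q-Z)_+\le Q^{2/3+o(1)}$. Also $\E\,a(Y)=a$. By Markov's inequality, the event
\[
\mathcal B=\{Z<(1-\eta)Q\}\cup\{a(Y)>Qa\}
\]
has probability at most $Q^{-1/3+o(1)}$.

\emph{The event stays rare under $P_t$.} Let $\Lambda=\sum_j\ln(P_t(X_j)/P(X_j))$. The second derivative of $(\ln2)\,d(b\|a)$ in $b$ is $1/(b(1-b))$. For $b\in[a,ta]$ this equals $(1+o(1))/(a(1-a))$. Hence
\begin{align*}
\E_t\Lambda&=S(\ln2)\,d(ta\|a)\le(1+o(1))\frac{K\delta^2}{2(1-a)}\\
&\le\tfrac13(1-\varepsilon+o(1))\ln Q .
\end{align*}
The variance of $\Lambda$ under $P_t$ is
\[
Sta(1-ta)\ln^2\frac{t(1-a)}{1-ta}=O(K\delta^2)=O(\ln Q).
\]
By Chebyshev's inequality, $\Lambda\le\frac13(1-\frac\varepsilon2)\ln Q$ with probability $1-o(1)$ under $P_t$. Therefore
\[
\Prob_t(\mathcal B)\le o(1)+Q^{(1-\varepsilon/2)/3}\,\Prob(\mathcal B)=o(1).
\]

\emph{Return to mutual information.} Put $f(x,y)=(\imath(x,y)-\log Q)_+$ if $x$ is heavy and $a(y)\le Qa$. Put $f(x,y)=0$ otherwise. Since $\imath(*,y)\le-\log(1-a)$, the light inputs contribute at most $O(K)$ to $Z$. So outside $\mathcal B$,
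\[
\sum_jf(X_j,Y)\ge(1-\eta)Q-O(K)-N\log Q .
\]
As $f\ge0$ and $K\log Q=o(Q)$, we get $S\,\E_tf(X_1,Y)\ge(1-o(1))Q$.

If $a(y)\le Qa$, then
\[
\sum_xP_t(x)2^{f(x,y)}\le1+t\,a(y)/Q\le1+2a .
\]
For all other $y$ the sum equals one. The Donsker--Varadhan inequality, applied for each $y$, gives $I_t(X_1;Y)\ge\E_tf(X_1,Y)-\log(1+2a)$. Multiply by $S$ and note that $S\log(1+2a)=O(K)=o(Q)$.
\end{IEEEproof}

\begin{lemma}\label{lem:D}
If $a\le1-\varepsilon$, then
\[
D\ge(1-\ln2-o(1))\,Q\sqrt{\tfrac23(1-\varepsilon)\big(\tfrac1K-\tfrac1S\big)\ln Q}.
\]
\end{lemma}
\begin{IEEEproof}
Let $1\le t\le1+\delta$, and let a dot denote the derivative in $t$. By symmetry, the derivative of $\Prob_t(Y=y)$ is $S\sum_x\dot P_t(x)\Prob_t(Y=y\,|\,X_1=x)$. Hence
\[
\dot H_t(Y)=S\sum_x\dot P_t(x)\big[J_t(x)+H_t(Y\,|\,X_1=x)\big].
\]
Let $V=X_2\cup\cdots\cup X_S$. The input $x$ erases the bits of $V$ inside $x$ and leaves the others unchanged. So
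\[
H_t(Y\,|\,X_1=x)=H_t(V)-\varrho_t(x),
\]
where $\varrho_t(x)=H_t(V\cap x\,|\,V\setminus x)\ge0$. The term $H_t(V)$ cancels, because $\sum_x\dot P_t(x)=0$.

We have $\dot P_t=P_t/t$ on heavy inputs and $\dot P_t=-aP_t/(1-ta)$ on light ones. With Lemma~\ref{lem:light} this gives
\begin{equation}\label{slope}
\dot H_t(Y)\ge\frac1t\big[R(P_t)-S\,\E_t\varrho_t(X_1)\big]-o(Q).
\end{equation}

Let $q_i=\Prob_t(i\in X_1)$ and $\zeta_i=(1-q_i)^{S-1}$. By subadditivity of entropy,
\[
S\,\E_t\varrho_t(X_1)\le\sum_{i=1}^QSq_i\,h(\zeta_i).
\]
Each term is bounded by an absolute constant, since $Sq_i\le2\ln(1/\zeta_i)$. By Lemma~\ref{lem:stable}, $H_t(Y)\ge R(P_t)\ge(1-o(1))Q$. So all but $o(Q)$ positions satisfy $(1-q_i)^S=\frac12+o(1)$, and for these $Sq_i\le\ln2+o(1)$. The sum is therefore at most $(\ln2+o(1))Q$.

By \eqref{slope} and Lemma~\ref{lem:stable}, $\dot H_t(Y)\ge(1-\ln2-o(1))Q$. Integrating,
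\[
D\ge H_{1+\delta}(Y)-H_1(Y)\ge(1-\ln2-o(1))\,Q\delta .
\]
Since $D=O(S_0)=o(Q\eta)$, we must have $\delta<\eta$ for large $Q$. So $\delta$ equals the second term in its definition.
\end{IEEEproof}

\subsection{Uncoordinated capacity}
\begin{theorem}\label{th:main}
There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $Q$ and all $S\ge2$,
\begin{equation}\label{order}
\gamma_1\min\{S,S_0\}\le Q-C(Q,S)\le\gamma_2\min\{S,S_0\}.
\end{equation}
More precisely, let $Q\to\infty$.
\begin{itemize}
\item[(a)] If $S$ is fixed, then
\[
-o(1)\le\Delta-\log\frac{S^S}{S!}\le\log(eS)+o(1).
\]
\item[(b)] If $S\to\infty$ at any rate, then
\[
(1-o(1))F_{1-\ln2}\le\Delta\le(1+o(1))F_1 .
\]
\item[(c)] If $S\to\infty$ and $S\le0.43S_0$, then
\[
C(Q,S)=Q-(1+o(1))\,S\log e .
\]
\item[(d)] If $S/S_0\to\infty$, then $0.75S_0\le\Delta\le1.66S_0$ for large $Q$.
\end{itemize}
\end{theorem}
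\begin{IEEEproof}
The upper bounds in (a) and (b) are Theorem~\ref{th:direct}. For the lower bounds fix $0<\varepsilon<1$. Passing to subsequences, we may assume that either $a>1-\varepsilon$ for all $Q$, or $a\le1-\varepsilon$ for all $Q$.

Let $S$ be fixed, so that $\Delta=O(1)$. In the second case $1/K-1/S\ge\varepsilon/S$, and Lemma~\ref{lem:D} would give $D\to\infty$. So the first case holds. Lemma~\ref{lem:T} then gives $\Delta\ge(1-\varepsilon)\log(S^S/S!)-o(1)$, which proves (a).

Let $S\to\infty$. Then $\log(S^S/S!)\sim S\log e$, so Lemmas~\ref{lem:crude} and~\ref{lem:T} give $T\ge K\log e-o(\Delta)$. In the first case,
\[
(1+o(1))\Delta\ge(1-\varepsilon)S\log e\ge(1-\varepsilon)F_{1-\ln2}.
\]
In the second case we add the bound of Lemma~\ref{lem:D} and obtain $(1+o(1))\Delta\ge\sqrt{1-\varepsilon}\,F_{1-\ln2}$. This proves (b).

The coefficient of $S_0$ in \eqref{F2} is $0.437\ldots$ for $\kappa=1-\ln2$ and $0.961\ldots$ for $\kappa=1$. This gives (c). The coefficients in \eqref{F3} are $0.751\ldots$ and $1.650\ldots$, which gives (d).

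Finally, every sequence of pairs $(Q,S)$ with $Q\to\infty$ has a subsequence on which $S$ is constant or tends to infinity. On it, (a), (b) and \eqref{F1} eventually confine $\Delta/\min\{S,S_0\}$ between two positive absolute constants. Here we use $S/2\le\log(S^S/S!)\le S\log e$ for $S\ge2$. This proves \eqref{order}.
\end{IEEEproof}

\begin{remark}
The subchannels may be $Q$ consecutive slots of a scalar OR channel. So if the users share slot groups of a large fixed length, single-user decoding comes arbitrarily close to one bit per slot, for every $S$.
\end{remark}

\section{Reduced-complexity decoding}
The rate $R(P)$ is attained by long random codes, which are decoded by exhaustive search. We now show that a fixed fraction $1-\varepsilon$ of the capacity can be kept with linear-time decoding. The inner code turns a band of physical subchannels into $M$ virtual ones. As in \cite{FZSF}, a user signals by choosing one of $q$ positions in a privately selected subrange. Here the subrange consists of virtual subchannels.

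We use the following consequence of \cite{GI}. For each $\varepsilon>0$ there are $\tau>0$ and arbitrarily long binary codes of rate at least $1-\varepsilon$ that can be encoded, and decoded from a fraction $\tau$ of errors, in linear time.

Each transmitter--receiver pair shares an independent random key, and all keys have the same distribution. Tacts are synchronized. Every user sends messages back to back, with an arbitrary offset. Messages and offsets are independent of the keys. The rate of a user is its message length divided by the mean transmission time.

\begin{theorem}\label{th:fast}
For every $\varepsilon>0$ there are $Q_0$ and $\gamma>0$ with the following property. For all $Q\ge Q_0$, all $S\ge2$ and arbitrarily large $n$, there is a system without feedback that carries $n$-bit messages at sum rate at least $(1-3\varepsilon)Q$. Each message is decoded incorrectly with probability at most $2^{-\gamma n}$. Each receiver uses only its own key. Given the list of positions selected by the key, encoding and decoding take $O(n)$ operations, with a constant that depends only on $\varepsilon$.
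\end{theorem}
\begin{IEEEproof}
Let $W$ be a large constant and $Q\ge W/\varepsilon$. Form $\lfloor Q/W\rfloor$ bands of $W$ subchannels. Call one band in one tact a cell, and order the cells by time and then by band. In this proof $o(1)$ refers to $W\to\infty$ and is uniform in $S$.

Use an inner code of length $W$ with $k=\min\{S,\lfloor\sqrt W\rfloor\}$ and $\theta=1/W$. Let $K=S$ if $k=S$, and $K=k-k^{2/3}$ otherwise. Let $q$ be the largest power of two not exceeding $M/W^2$. Then $K\log q\ge(1-o(1))W$.

A key selects each cell independently with probability $K/S$. It assigns to each selected cell an independent uniform shift $s$ modulo $M$. The user encodes its message with the binary outer code and cuts the codeword into symbols from $\{0,\ldots,q-1\}$. In its next selected cell it adds $s$ to its next symbol and sends the inner word with the resulting index.

The receiver looks only at the cells of its own user. In each, it finds a smallest set of inner words whose union is the output. If exactly one of their indices lies in $\{s,\ldots,s+q-1\}$ modulo $M$, it subtracts $s$ and outputs the result. Otherwise it outputs zero. It then decodes the outer code.

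Consider a cell selected by user 1. Condition on all messages and on the key entries for all earlier cells. The transmitted indices are independent and uniform. By Chebyshev's inequality, more than $k$ users transmit with probability $o(1)$. So by Lemma~\ref{lem:inner} we can fix an inner code for which the set of indices is recovered with probability $1-o(1)$. The index of some other user falls in the subrange of user 1 with probability at most $Kq/M\le1/W$.

Choose $W$ so that the resulting symbol error probability is at most $\tau/2$ and $K\log q\ge(1-\varepsilon)W$. The error bound holds conditionally on the past. By the Azuma--Hoeffding inequality, the fraction of wrong bits exceeds $\tau$ with probability at most $2^{-\gamma n}$ for large $n$.

The sum rate is at least $(1-\varepsilon)^3Q$, up to a rounding loss that vanishes as $n$ grows. This exceeds $(1-3\varepsilon)Q$ for $\varepsilon<1$. There are $O(n)$ cells to process, and the work per cell depends only on $W$.
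\end{IEEEproof}

\begin{remark}
Within a cell the receiver does separate the colliding inner words. It needs no other user's key for this, and it never decodes another user's message. The work per cell is exponential in $W$, so Theorem~\ref{th:fast} is an asymptotic statement and not a practical design.
\end{remark}

\section{Conclusion}
When the input weight is unconstrained, the uncoordinated capacity of the noiseless vector disjunctive channel tends to one bit per subchannel, uniformly in the number of users. For large $Q$ the total loss has order $\min\{S,S_0\}$, where $S_0=(Q^2\log Q)^{1/3}$. For a growing number of users up to $0.43S_0$, it is asymptotically one nat per user. Any fixed fraction of the capacity below one can be reached with linear-time decoding, without feedback or block synchronization.

The leading constant for larger $S$ remains open. Our two bounds differ only by the factor $1-\ln2$ in Lemma~\ref{lem:D}. They would coincide if $S\,\E_t\varrho_t(X_1)$ were shown to be $o(Q)$ on average over $1\le t\le1+\delta$.

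\end{document}
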